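\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\one}{\mathbf{1}}

\title{Calibrated Thompson sampling without likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian regret guarantees of Thompson sampling (TS) rest on the sampled model having the same conditional law as the true one. Models given by simulators have no usable likelihood, and replacing the likelihood with a scoring rule breaks this identity. We recover it from simulations, up to a controlled error. A draw from a scoring rule posterior serves as a summary statistic, and the agent applies Bayes' rule to that draw. Suppose that an optimal planner is available and that the model class has a cover of size $N$ and an eluder-type coefficient $\kappa$, both relative to the score. For every prior, we prove a Bayesian regret bound of $O(\sqrt{\kappa K\log(NK)}\log K)$ over $K$ episodes, without adding any optimism. Apart from planning and score evaluation, inference needs $O(v+\log^3(NK))$ simulated episodes per model and per real episode, where $v$ measures the complexity of the score. For finite classes we show that this budget is optimal in the worst case, up to powers of $\log(NK)$. A smaller learning rate gives guarantees under corrupted episodes and under misspecification in total variation. Finally, we bound $\kappa$ for all finite classes with bounded Bellman rank or coverability, which include finite-precision mixtures of deep generators with finitely many actions. The algorithm enumerates the cover, so the results concern data and simulation rather than practical running time.
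\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), what is known about the environment takes the form of a program that can be run. It may be a physical simulator with unknown constants, or a neural network that turns a state, an action and some noise into the next state. Such a model produces trajectories easily. It does not say how probable an observed trajectory is, and it may have no density at all.

Thompson sampling (TS), or posterior sampling for RL \citep{thompson,strens}, is a natural way to explore with a model. The agent draws one model from its posterior and follows the policy that is optimal for it. The drawn model and the true one are exchangeable, and this gives Bayesian regret bounds for every prior \citep{osband13,russo14,osband14}. Recent analyses also work with the exact posterior \citep{flynn,goo}. Exactness matters, since an approximate posterior or a mismatched noise model can cause linear regret \citep{phan,hamidi}.

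Several versions of TS have been proposed for simulators. \citet{abcrl} use approximate Bayesian computation (ABC), and \citet{kobiela} use amortized inference. \citet{source} use a generalized posterior \citep{bissiri,pacchiardi} in which a prequential scoring rule replaces the log-likelihood. The theory for such methods concerns posterior approximation and asymptotic concentration. To our knowledge, none has a bound on cumulative regret. Guarantees for posteriors built from losses are available in general RL when an optimistic term is added to the exponent \citep{zhang,dann,gec}. The resulting distribution is deliberately biased towards valuable models, so it no longer describes the agent's uncertainty.

The question addressed here is \emph{whether TS can keep both its regret guarantee and its calibrated uncertainty when the models can only be simulated, and how many simulations this takes}. Our answer gives the scoring rule posterior a different job. We draw from it to summarize a block of data, and then condition on the summary. Our contributions are the following. All of them assume an optimal planner.
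\begin{itemize}
\item A likelihood-free TS algorithm whose credible sets have nearly their nominal prior coverage, for any class with a finite cover (Theorem~\ref{th:cal}).
\item A Bayesian regret bound of order $\sqrt{\kappa K\log(NK)}\log K$ for every prior, under an eluder-type condition, with extensions to corrupted data and misspecified simulators (Theorem~\ref{th:regret}).
\item A lower bound showing that the roughly $NK$ simulations used for $N$ black-box models are necessary, up to powers of $\log(NK)$ (Theorem~\ref{th:lower}).
\item A score for which the eluder-type condition holds in every finite class of bounded Bellman rank or coverability, whatever the state dimension (Corollary~\ref{cor}).
\end{itemize}

The construction combines several known ideas. Conditioning on a randomized summary preserves calibration, as in noisy ABC \citep{fearnhead,wilkinson}. A draw from a generalized posterior with a bounded loss is the exponential mechanism of differential privacy \citep{mcsherry}. That mechanism has been used for hypothesis selection \citep{bun} and for private RL \citep{he}, and the link between privacy and robustness goes back to \citet{dworklei}. Our blocks follow the tree mechanism \citep{dwork10,chan}, and our default summaries adapt the halving argument of \citet{roth}. We estimate likelihoods by product-form averages \citep{kuntz}. The difficulty is to make one sequence of summaries informative enough for $\sqrt K$ regret, while the likelihood of the whole adaptive sequence can still be estimated from few simulations per episode.

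Section~\ref{sec:rl} sets up the problem. Section~\ref{sec:inf} constructs the posterior and establishes its calibration. Section~\ref{sec:ts} gives the regret bound and the lower bound, Section~\ref{sec:deep} treats deep generative models, and Section~\ref{sec:end} concludes. The proofs are in the appendices. Throughout, $C$ denotes a universal constant that may change between occurrences.

\section{Model-based Bayesian RL with simulators}\label{sec:rl}

\paragraph{Parametric MDP} Let $\{\M_\theta:\theta\in\Theta\}$ be Markov decision processes (MDPs) with episodes of length $\tau$ and a common initial distribution. The parameter, state and action spaces are standard Borel, and all maps below are assumed measurable. Rewards are nonnegative, and from any starting point the remaining rewards sum to at most one. We write $V^\theta_\mu$ for the expected return of a policy $\mu$ in $\M_\theta$.

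The agent has two tools. A \emph{simulator} maps $\theta$, a step, a state, an action and a random seed to a reward and next state drawn from $\M_\theta$. A \emph{planner} returns an optimal Markov policy $\mu(\theta)$ for $\M_\theta$.

\paragraph{Regret} The true parameter $\theta^*$ is drawn from a prior $\pi$. We group episodes into $T\ge2$ rounds of $L=\lfloor\log_2T\rfloor+1$ episodes each, so that there are $K=TL$ episodes. In round $t$ the agent selects $\theta_t$ and follows $\mu(\theta_t)$. Its regret is
\[
\Reg(K)=L\sum_{t=1}^T\Big(V^{\theta^*}_{\mu(\theta^*)}-V^{\theta^*}_{\mu(\theta_t)}\Big)\in[0,K].
\]
The Bayesian regret $\E\Reg(K)$ includes the average over $\theta^*\sim\pi$.

\paragraph{Episodes} An episode run with $\mu(\vartheta)$ is written $y=(\vartheta,s_1,a_1,r_1,\dots,s_{\tau+1},\omega)$. Here $\omega$ is an independent uniform variable, which allows scores to be randomized. Let $P_\theta^\vartheta$ be the law of $y$ in $\M_\theta$. For a set $I$ of rounds, let
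\[
P_\theta^I=\frac1{|I|}\sum_{t\in I}P_\theta^{\theta_t},
\]
and write $P_\theta^{<t}$ when $I=\{1,\dots,t-1\}$. This is the law that $\M_\theta$ predicts for an episode picked from the replay buffer. We write $Pf$ for $\int f\,dP$.

\section{Calibrated likelihood-free inference}\label{sec:inf}

\subsection{Scoring rules for episodes}

We use a score only to compare two forecasts of a whole episode. The next definition lists the properties we need. Its first inequality is of the kind used for robust tests by \citet{baraud}.

\begin{definition}\label{def}
A \emph{score comparison} of complexity $v\ge0$ consists of a pseudometric $d$ on episode laws, with $d^2$ jointly convex, and a function $\phi(P,P',y)=-\phi(P',P,y)\in[-1,1]$, with two properties. First, for all $P,P',Q$,
\begin{equation}\label{eq:comp}
\E_Q\,\phi(P,P',Y)+\tfrac1{12}\big\{\Var_Q\phi(P,P',Y)+d^2(P,P')\big\}\le6\,d^2(P,Q).
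\end{equation}
Second, if $\widehat P$ is the empirical law of $n$ independent episodes with average law $P$, then
\begin{equation}\label{eq:conc}
\PP\{d(\widehat P,P)>u\}\le\exp(v-nu^2)\qquad(u>0).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:scores}
The following are score comparisons.
\begin{enumerate}[label=(\alph*)]
\item (Kernel scores.) Let $\psi$ map episodes into a set of diameter at most one in a separable Hilbert space, and let $S(P,y)=\|P\psi-\psi(y)\|^2$. Take $d(P,P')=\|P\psi-P'\psi\|$, $\phi=S(P,y)-S(P',y)$ and $v=1$.
\item (Discriminators.) Let $\mathcal F$ be a finite list of $[0,1]$-valued functions. Take $v=\log(2|\mathcal F|)$,
\[
d(P,P')=\max_{f\in\mathcal F}\big|\sqrt{Pf}-\sqrt{P'f}\big|,\qquad
\phi=\frac{(f(y)-Pf)^2-(f(y)-P'f)^2}{2(Pf+P'f)},
\]
where the $f$ in $\phi$ is the first maximizer and $0/0=0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:scores}. Case (a) includes the energy score \citep{gneiting}: for trajectories in a Euclidean set of diameter one, the function $\E_P\|X-y\|-\frac12\E_P\|X-X'\|$ has this form. From now on we fix a score comparison and make the following assumption.

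\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} (Finite cover) There are a set $\Theta_0\subseteq\Theta$ of size $N\ge2$ and a map $z:\Theta\to\Theta_0$ such that $d(P_\theta^\vartheta,P_{z(\theta)}^\vartheta)\le K^{-1/2}$ for all $\theta,\vartheta$.
\end{enumerate}

For a finite class we take $\Theta_0=\Theta$. The algorithm has a learning rate $w\in(0,1/8]$ and a tolerance $\eta\in(0,1]$. With no attempt to optimize constants, we set
\begin{equation}\label{eq:par}
\Lambda=4\log(2NK),\qquad \varrho=10\sqrt{\Lambda/w},\qquad m=\big\lceil v+1600\Lambda^3/\eta^2\big\rceil.
\end{equation}

\subsection{The scoring rule posterior as a summary statistic}

\paragraph{Blocks} A \emph{block} of level $j\in\{0,\dots,L-1\}$ is a subset of $\{1,\dots,T\}$ of the form $I=\{(i-1)2^j+1,\dots,i2^j\}$. There are fewer than $2T$ blocks. Number the episodes of round $t$ as $Y_{t,0},\dots,Y_{t,L-1}$. The data of a block of level $j$ are $Y_I=(Y_{t,j})_{t\in I}$, so each episode belongs to at most one block. Blocks are processed when their last round ends, in order of level.

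\paragraph{Summaries} For each $z\in\Theta_0$, simulate $m$ episodes from $P_z^{\theta_t}$ for every $t\in I$, and let $\widehat P_{I,z}$ be their empirical law. Define
\[
d_I(z,z')=\sqrt{|I|}\;d(\widehat P_{I,z},\widehat P_{I,z'}),\qquad
\mathcal B_I(z)=\{z'\in\Theta_0:d_I(z,z')\le\varrho\}.
\]
The agent maintains a set $\mathcal U$, initially equal to $\Theta_0$. The \emph{default} $z_I^0$ is the first $z\in\Theta_0$ that maximizes $|\mathcal U\cap\mathcal B_I(z)|$. The summary $Z_I$ is drawn from $G_I(\cdot\mid Y_I)$, where
\begin{equation}\label{eq:G}
\begin{split}
G_I(z\mid y_I)&\propto\exp\big\{11000\Lambda\,\one(z=z_I^0)-w\Psi_I(z,y_I)\big\},\\
\Psi_I(z,y_I)&=\max_{z'\in\Theta_0}\sum_{t\in I}\phi(\widehat P_{I,z},\widehat P_{I,z'},y_t).
\end{split}
\end{equation}
If $Z_I\ne z_I^0$, then $\mathcal U$ is replaced with $\mathcal U\cap\mathcal B_I(Z_I)$. The set $\mathcal U$ serves only to choose defaults.

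For a kernel score, $\Psi_I$ is the total score of $z$ up to a term that does not depend on $z$. Then $G_I$ is a scoring rule posterior whose prior has a spike at the default. In general, changing one episode changes $\Psi_I$ by at most $2$. Hence
\begin{equation}\label{eq:stable}
G_I(z\mid y_I)\le e^{4w}G_I(z\mid y'_I)\le2G_I(z\mid y'_I)
\quad\text{if $y_I$ and $y'_I$ differ in one episode.}
\end{equation}

\paragraph{The record} We call the sampled parameters, the simulation seeds and the summaries the \emph{record}. The real episodes are not part of it, and the agent chooses $\theta_t$ from the record alone. Nothing depends on $Y_I$ before $Z_I$ is drawn. Therefore, given $\theta^*$ and the record up to that moment, the episodes in $Y_I$ are independent with laws $P_{\theta^*}^{\theta_t}$. The conditional law of $Z_I$ is thus $\ell_I(\cdot\mid\theta^*)$, where
\[
\ell_I(z\mid\theta)=\int G_I(z\mid y_I)\prod_{t\in I}P_\theta^{\theta_t}(dy_t).
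\]

\begin{lemma}\label{lem:acc}
Assume \ref{A1}. Suppose that each $Z_I$ has law $\ell_I(\cdot\mid\theta^*)$ given $\theta^*$, the record before block $I$ is processed, and the laws $\widehat P_{I,z}$. Then, with probability at least $1-K^{-3}/10$,
\begin{equation}\label{eq:acc}
\sqrt{|I|}\;d(\widehat P_{I,Z_I},P_{\theta^*}^I)\le38\varrho\quad\text{for every block $I$,}
\end{equation}
and at most $\log_2N$ summaries differ from their defaults.
\end{lemma}

The proof is in Appendix~\ref{app:acc}. The first conclusion will control regret. The second says that the entire sequence of summaries has a description of length $O(\Lambda^2)$, and this will control the number of simulations.

\subsection{Simulated likelihood of the summaries}

To weight a parameter $\theta$, simulate episodes $X_{t,1}(\theta),\dots,X_{t,m}(\theta)$ independently from $P_\theta^{\theta_t}$ for each $t\in I$. The seeds are fresh for each block. They are shared between values of $\theta$, although for finite $\Theta$ independent calls to a black box do equally well. We average over all ways of picking one simulated episode per round:
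\begin{equation}\label{eq:lhat}
\widehat\ell_I(z\mid\theta)=m^{-|I|}\sum_{(i_t)\in\{1,\dots,m\}^I}G_I\big(z\mid(X_{t,i_t}(\theta))_{t\in I}\big).
\end{equation}
This is a probability distribution in $z$, and it is unbiased for $\ell_I(z\mid\theta)$. Appendix~\ref{app:impl} shows that a number of terms polynomial in $N$, $K$ and $1/\eta$ suffices.

\begin{algorithm}[t]
\caption{Calibrated likelihood-free Thompson sampling}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} prior $\pi$, cover $\Theta_0$, learning rate $w$, tolerance $\eta$
\State Set $\widehat\pi=\pi$ and $\mathcal U=\Theta_0$
\For{rounds $t=1,\dots,T$}
\State Set $\widehat\pi_t=\widehat\pi$, draw $\theta_t\sim\widehat\pi_t$, and follow $\mu(\theta_t)$ for $L$ episodes
\For{blocks $I$ that end at $t$}
\State Simulate the laws $\widehat P_{I,z}$ and find the default $z_I^0$
\State Draw $Z_I\sim G_I(\cdot\mid Y_I)$, and if $Z_I\ne z_I^0$ set $\mathcal U\gets\mathcal U\cap\mathcal B_I(Z_I)$
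\State Multiply $\widehat\pi(d\theta)$ by $\widehat\ell_I(Z_I\mid\theta)$ and normalize
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects the steps. Since $\sum_I|I|\le K$, it simulates at most $mK$ episodes at each point of $\Theta_0$, and at most $mK$ at each $\theta$ whose weight is evaluated. For a finite class the total is at most $2mNK$. This count excludes any simulation inside the planner or inside the functions $\psi$ and $f$.

\begin{lemma}\label{lem:hyp}
Let $G$ be a function of $n$ variables with values in $(0,1]$, which changes by a factor of at most $2$ when one variable changes. Let $\ell$ be its mean under a product law. Let $\widehat G$ be its average, as in \eqref{eq:lhat}, over $m$ independent draws of each variable. If $\lambda\ge1$ and $m\ge400\lambda$, then
\[
\E(\ell/\widehat G)^\lambda\le\ell^{-400\lambda^2/m}.
\]
\end{lemma}

We prove this in Appendix~\ref{app:hyp}, using the tensorization argument for reverse hypercontractivity \citep{borell,mossel}. The bound is a power of $\ell$ with no constant in front. It can therefore be multiplied over adaptively chosen blocks, and a summary that was nearly certain contributes almost nothing.

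Let $\PP$ be the law of $\theta^*$ and the record under Algorithm~\ref{alg}. Let $\PP^\circ$ be their law in an auxiliary experiment, in which the seeds for \eqref{eq:lhat} are drawn first and $Z_I$ is then drawn from $\widehat\ell_I(\cdot\mid\theta^*)$.

\begin{theorem}[Calibration]\label{th:cal}
Assume \ref{A1}. Under $\PP^\circ$, $\widehat\pi_t$ is exactly the conditional law of $\theta^*$ given the record before round $t$. For every $[0,1]$-valued function $H$ of $\theta^*$ and the record,
\begin{equation}\label{eq:transfer}
\E H\le e^\eta\,\E^\circ H+K^{-3}.
\end{equation}
In particular, if $\mathcal C_t$ is chosen from the record before round $t$ and $\widehat\pi_t(\mathcal C_t)\ge1-\alpha$, then $\PP(\theta^*\notin\mathcal C_t)\le e^\eta\alpha+K^{-3}$.
\end{theorem}

The proof is in Appendix~\ref{app:cal}. The factor $e^\eta$ covers the whole run and does not accumulate over rounds. The result holds for every $w\le1/8$, so the learning rate need not be tuned to obtain coverage. Note that $\widehat\pi_t$ conditions on the summaries, and it may be wider than the posterior given all the data.

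\section{TS with the calibrated posterior}\label{sec:ts}

A regret bound needs a condition that links the score to the decision problem. We use a variant of the eluder conditions of \citet{jin} and \citet{gec}. It says that models which fit the replay buffer cannot keep overestimating their own policies.

\begin{enumerate}[label=\textbf{A\arabic*},start=2]
\item\label{A2} (Eluder condition) There is $\kappa\ge1$ such that, for all $\theta,\theta_1,\dots,\theta_T\in\Theta$,
\[
\sum_{t=1}^T\Big(V^{\theta_t}_{\mu(\theta_t)}-V^\theta_{\mu(\theta_t)}\Big)\le
\Big[\kappa T\Big\{1+\max_{2\le t\le T}(t-1)\,d^2\big(P_{\theta_t}^{<t},P_\theta^{<t}\big)\Big\}\Big]^{1/2}.
\]
\end{enumerate}

This condition requires no identifiability, mixing or smoothness in $\theta$. Actions may be continuous.

\begin{theorem}[Regret]\label{th:regret}
Assume \ref{A1} and \ref{A2}. For every prior, Algorithm~\ref{alg} has the following guarantees.
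\begin{enumerate}[label=(\roman*)]
\item (Well-specified models.) $\E\Reg(K)\le CL\sqrt{\kappa K\Lambda/w}$. In particular, $w=1/8$ and $\eta=1$ give
\[
\E\Reg(K)\le C\sqrt{\kappa K\log(NK)}\,\log K
\quad\text{with}\quad m\le C\{v+\log^3(NK)\}.
\]
\item (Corrupted data.) Suppose that an adversary, who knows $\theta^*$ and everything that has happened so far, replaces at most $c$ episodes before the agent sees them. Then the bound in (i) grows by a factor of at most $e^{4wc}$. With $w=1/(8+8c)$ it becomes $CL\sqrt{\kappa K\Lambda(1+c)}$.
\item (Misspecified models.) Let the environment be a random MDP $\M_0$ with returns in $[0,1]$. Suppose that it can be coupled with $\theta^*\sim\pi$ so that, under every policy, its trajectory law is within $\varepsilon\le1$ of that of $\M_{\theta^*}$ in total variation. With $w=1/(16\varepsilon K+8\log K)$, the expected regret in $\M_0$ is at most $CL\sqrt{\kappa K\Lambda(\varepsilon K+\log K)}$.
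\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. For (i), we apply the confidence-set argument of \citet{russo14} under $\PP^\circ$ and then use \eqref{eq:transfer}. It matters that the error in \eqref{eq:transfer} is multiplicative. A total variation error of $\eta$ would add $\eta K$ to the regret, and would force $m$ to be of order $K$. Parts (ii) and (iii) identify the role of the learning rate: it trades statistical efficiency for robustness.

Applying Bayes' rule directly to $N$ models over $K$ episodes takes $NK$ likelihood evaluations. Theorem~\ref{th:regret} replaces each of them with $2m$ simulations. The next result shows that little more can be saved.

\begin{theorem}[Necessary simulations]\label{th:lower}
Let $N\ge4$ and $M\ge0$. There is a family of model classes with $\tau=1$ and $\Theta=\{1,\dots,N\}$ that share the uniform prior, the planner and a list of $N+1$ explicit discriminators. Each class satisfies \ref{A2} with $\kappa=4$. Any agent that learns about the class only from its $K$ real episodes and at most $M$ black-box simulated episodes has, on one of these classes, Bayesian regret at least
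\[
\frac K{18}\min\Big\{1,\sqrt{N/(M+K)}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take, for instance, $N=K$. Regret $\sqrt K\operatorname{polylog}(NK)$ then requires $M\ge NK/\operatorname{polylog}(NK)$, while Algorithm~\ref{alg} attains this regret with $M=O(NK\log^3(NK))$.

\section{Application to deep generative models}\label{sec:deep}

For a fixed score such as the energy score, \ref{A2} must be checked case by case, and $\kappa$ may depend on the dimension of the state. We now construct discriminators that avoid this dependence.

Let $\Theta$ be finite, and let $Q_h^\theta$ and $V_h^\theta$ be the value functions of $\mu(\theta)$ in $\M_\theta$ at step $h$, with $V_{\tau+1}^\theta=0$. The Bellman error of $\theta'$ in $\M_\theta$, and its average under $\mu(\vartheta)$, are
\begin{align*}
b_h^{\theta,\theta'}(s,a)&=Q_h^{\theta'}(s,a)-\E_\theta\big[r_h+V_{h+1}^{\theta'}(s_{h+1})\mid s_h=s,\,a_h=a\big],\\
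W_h^\theta(\vartheta,\theta')&=\E_{P_\theta^\vartheta}\,b_h^{\theta,\theta'}(s_h,a_h).
\end{align*}
Let $D\ge1$. The class has ($Q$-type) \emph{Bellman rank} at most $D$ if every matrix $W_h^\theta$ has rank at most $D$ \citep{jiang,jin}. It has \emph{coverability} at most $D$ if, for all $\theta$ and $h$, there is a probability measure $\nu$ such that the law of $(s_h,a_h)$ under every $P_\theta^\vartheta$ is at most $D\nu$ \citep{xie}.

\begin{corollary}\label{cor}
Let $|\Theta|=N\ge2$, and suppose that the class has Bellman rank at most $D$ or coverability at most $D$. There are at most $8\tau TN^2$ discriminators for which \ref{A2} holds with $\kappa\le C\tau^2D\log^2(DT)$. Each can be evaluated with $O(\tau T)$ simulated transitions, without knowledge of $D$. With these discriminators and $w=1/8$, for every prior,
\[
\E\Reg(K)\le C\tau\sqrt{DK\log(NK)}\,\log^2(DK).
\]
\end{corollary}

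The proof is in Appendix~\ref{app:cor}. If value functions and Bellman errors are available in closed form, the discriminators need no simulation. Otherwise the total number of simulated transitions is polynomial in $N$, $K$ and $\tau$ for fixed $\eta$. Neither the regret bound nor the number of simulations depends on the state space.

Rates of this form are known for optimistic algorithms \citep{jin,xie}. The point here is that calibrated TS attains them from simulators. The dependence on $D$, $K$ and $\log N$ is optimal up to logarithms of $DK$. This follows from the lower bound of \citet{agarwal} for contextual bandits, which have $\tau=1$ and coverability at most the number of actions.

\paragraph{Example} Suppose that there are $n_a$ actions. A gating network maps $(s,a)$ to probabilities over $k$ generator networks, and the selected generator maps noise to the next state. All the networks are unknown. Together with the reward model they have $p$ weights of $b$ bits each. The generators may have singular and mutually disjoint supports. For $h\ge2$, take $\nu$ to be the uniform mixture of the generators times the uniform law on actions; for $h=1$, use the initial distribution instead. This shows that the coverability is at most $kn_a$. Hence the Bayesian regret is $\widetilde O(\tau\sqrt{kn_apbK})$ for every prior on the weights.

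\section{Conclusion}\label{sec:end}

Under a finite cover and an eluder-type condition, TS can keep its calibration and its $\sqrt K$ Bayesian regret without a likelihood. The scoring rule posterior supplies a summary that is accurate, insensitive to single episodes, and rarely different from a default. Accuracy gives the regret bound. Insensitivity gives robustness and, together with the rarity of non-default summaries, a nearly optimal simulation budget.

The results have limits. They assume exact planning and average over the prior. They do not cover agents that act directly on draws from a scoring rule posterior, such as the expected Thompson sampling of \citet{source}. The constants are large, and the cover is exponential in the number of network weights. A natural next step is to find classes in which sequential Monte Carlo can replace the enumeration while preserving \eqref{eq:transfer}.

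\appendix

\section{Proofs related to the calibrated posterior}

\subsection{Proof of Lemma~\ref{lem:scores}}\label{app:scores}

\begin{proof}
(a) Convexity and antisymmetry are clear, and $|\phi|\le1$ because $0\le S\le1$. Put $A=d^2(P,Q)$ and $B=d^2(P',Q)$. Then $\E_Q\phi=A-B$. As a function of $y$, $\phi$ is a constant plus $2\langle P'\psi-P\psi,\psi(y)\rangle$, so its range has length at most $2d(P,P')$. Hence $\Var_Q\phi\le d^2(P,P')\le2A+2B$, which gives \eqref{eq:comp}.

Next, $\E\|\psi(Y)-\E\psi(Y)\|^2\le1/2$ under any law, so $\E\,d(\widehat P,P)\le(2n)^{-1/2}$. One observation changes $d(\widehat P,P)$ by at most $1/n$. The bounded differences inequality bounds the probability in \eqref{eq:conc} by $\exp\{-2n(u-(2n)^{-1/2})_+^2\}\le\exp(1-nu^2)$.

(b) The function $(\sqrt a-\sqrt b)^2$ is jointly convex, and hence so is $d^2$. For the maximizing $f$, write $a=Pf$, $b=P'f$ and $q=Qf$. If $a=b$, then $\phi=0$ and $d(P,P')=0$, so \eqref{eq:comp} holds. Otherwise put
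\[
k=\frac{|b-a|}{a+b}\le1,\qquad \delta=\frac{|b-a|}{\sqrt{a+b}}\ge d(P,P'),\qquad x=|\sqrt q-\sqrt a|\le d(P,Q).
\]
We have $\phi=\frac{b-a}{a+b}\big(f(y)-\frac{a+b}2\big)\in[-1,1]$ and $k\sqrt a\le\delta$. Since $|q-a|\le x^2+2x\sqrt a$,
\[
\E_Q\phi\le k|q-a|-\frac{\delta^2}2\le x^2+2\delta x-\frac{\delta^2}2\le5x^2-\frac{\delta^2}4,
\qquad \Var_Q\phi\le k^2q\le2\delta^2+2x^2.
\]
These bounds give \eqref{eq:comp}. For an average of $n$ independent $[0,1]$-valued variables with overall mean $a$, Hoeffding's inequality bounds the tail beyond $b$ by $e^{-n\,\mathrm{kl}(b,a)}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy, and $\mathrm{kl}(b,a)\ge(\sqrt b-\sqrt a)^2$. A union bound over both tails and all $f$ gives \eqref{eq:conc}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

\begin{proof}
Fix a block of length $n$, and condition on $\theta^*$ and the earlier record. By hypothesis we may realize $Z=Z_I$ as a draw from $G_I(\cdot\mid Y_I)$, with independent $Y_t\sim P_{\theta^*}^{\theta_t}$. Write $z^*=z(\theta^*)$, $z^0=z_I^0$, $\Psi(z)=\Psi_I(z,Y_I)$ and $\beta=\Lambda/w\ge8\Lambda$. Define
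\[
\Delta(z)=n\,d^2(\widehat P_{I,z},P_{\theta^*}^I),\qquad u(z)=d_I(z,z^*),\qquad
\Phi(z,z')=\sum_{t\in I}\phi(\widehat P_{I,z},\widehat P_{I,z'},Y_t).
\]

\emph{Three likely events.} First, by \eqref{eq:conc}, $d(\widehat P_{I,z^*},P_{z^*}^I)\le n^{-1/2}$ except with probability $e^{v-m}\le e^{-\Lambda}$. By \ref{A1} and convexity, we then have $\Delta(z^*)\le4\le\Lambda$.

Second, condition on the laws $\widehat P_{I,z}$. The sum of the variances of the terms of $\Phi$ is at most $n$ times the variance of $\phi$ under $P_{\theta^*}^I$. Using $e^x\le1+x+x^2$ for $|x|\le1$ on the centred terms, and then \eqref{eq:comp}, we get
\[
\E\,e^{\Phi(z,z')/12}\le\exp\big\{\tfrac1{12}\big(6\Delta(z)-d_I^2(z,z')/12\big)\big\}.
\]
Hence, except with probability $N^2e^{-\Lambda}$,
\begin{equation}\label{eq:pairs}
\Phi(z,z')\le6\Delta(z)-d_I^2(z,z')/12+12\Lambda\quad\text{for all }z,z'.
\end{equation}

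Third, $G_I\propto e^{-w\widetilde\Psi}$, where $\widetilde\Psi(z)=\Psi(z)-11000\beta\,\one(z=z^0)$. So $\widetilde\Psi(Z)\le\min_z\widetilde\Psi(z)+\beta$ except with probability $Ne^{-\Lambda}$.

These events hold for all blocks except with probability $6TN^2e^{-\Lambda}\le K^{-3}/10$. Assume from now on that they hold.

\emph{Accuracy.} We have $\Delta(z)\le2u(z)^2+2\Lambda$, $\Psi(z)\ge\Phi(z,z)=0$ and $\Psi(z)\ge-\Phi(z^*,z)$. Thus \eqref{eq:pairs} gives
\[
\max\{0,\;u(z)^2/12-3\beta\}\le\Psi(z)\le12u(z)^2+3\beta.
\]
In particular $\widetilde\Psi(Z)\le\Psi(z^*)+\beta\le4\beta$. So $\Psi(Z)\le11004\beta$, and $u(Z)^2\le12\cdot11007\beta\le(37\varrho)^2$. Since $\Delta(z^*)^{1/2}\le2\le\varrho$, the triangle inequality gives \eqref{eq:acc}.

\emph{Halving.} Suppose that $Z\ne z^0$. Then $\Psi(Z)\le4\beta$, so $u(Z)^2\le84\beta<\varrho^2$. Hence $z^*$ is not removed from $\mathcal U$. Moreover,
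\[
0\le\Psi(Z)\le\widetilde\Psi(z^0)+\beta\le12u(z^0)^2-10996\beta,
\]
so $u(z^0)>3\varrho$. Therefore $d_I(Z,z^0)>2\varrho$, and the balls $\mathcal B_I(Z)$ and $\mathcal B_I(z^0)$ are disjoint. The second contains at least as many points of $\mathcal U$ as the first, so the update at least halves $|\mathcal U|$. Since $z^*$ stays in $\mathcal U$, this happens at most $\log_2N$ times.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyp}}\label{app:hyp}

\begin{proof}
For positive $X$ and $q\ne0$, write $\|X\|_q=(\E X^q)^{1/q}$. Let $p=1-200\lambda/m\in[1/2,1)$. We show by induction on $n$ that
\begin{equation}\label{eq:rev}
\|\widehat G\|_{-\lambda}\ge\|G\|_p.
\end{equation}
This inequality is homogeneous and does not use the bound $G\le1$.

\emph{One variable.} Scale $G$ so that $\E G=1$. Then $G\in[1/2,2]$. Put $\sigma^2=\Var G$. On $[-1/2,1]$ we have
\[
(1+x)^{-\lambda}\le\cosh(5\lambda x)-\lambda x.
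\]
Indeed, both sides have the same value and slope at $0$, and the second derivative of the left side is at most $2\lambda^2e^{5\lambda|x|}\le25\lambda^2\cosh(5\lambda x)$. Take $x=\widehat G-1$, an average of $m$ independent centred variables bounded by one. Since $5\lambda/m\le1$, we have $\E e^{\pm5\lambda x}\le e^{25\lambda^2\sigma^2/m}$. Hence $\|\widehat G\|_{-\lambda}\ge e^{-25\lambda\sigma^2/m}$.

On the other side, Taylor's theorem gives $g^p\le1+p(g-1)-p(1-p)(g-1)^2/8$ for $0<g\le2$. So $\|G\|_p\le e^{-(1-p)\sigma^2/8}=e^{-25\lambda\sigma^2/m}$, which proves \eqref{eq:rev} for $n=1$.

\emph{Induction.} Let $X$ collect the draws of the first $n-1$ variables. Let $F(X,y)$ be the average of $G$ over these draws, with the last variable fixed at $y$. As a function of $y$, $F$ varies by a factor of at most $2$. Therefore
\[
\|\widehat G\|_{-\lambda}\ge\big\|\,\|F\|_{L^p(y)}\big\|_{L^{-\lambda}(X)}
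\ge\big\|\,\|F\|_{L^{-\lambda}(X)}\big\|_{L^p(y)}\ge\|G\|_p.
\]
The first step is the case $n=1$, applied conditionally on $X$. The second is the reverse Minkowski inequality $\|\E_yJ\|_{L^q(X)}\ge\E_y\|J\|_{L^q(X)}$ for $J>0$ and $q<0$, applied to $J=F^p$ and $q=-\lambda/p$. The third is the induction hypothesis for each $y$.

Finally, $G\le1$ gives $\|G\|_p\ge\ell^{1/p}$. Hence $\E(\ell/\widehat G)^\lambda\le\ell^{-\lambda(1-p)/p}\le\ell^{-400\lambda^2/m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cal}}\label{app:cal}

\begin{proof}
Under $\PP^\circ$, the summaries are the only entries of the record whose conditional laws depend on $\theta^*$. The likelihood of the record is thus proportional to $\prod_I\widehat\ell_I(Z_I\mid\theta)$. Bayes' rule gives the first claim.

Write $\ell_I=\ell_I(Z_I\mid\theta^*)$ and $\widehat\ell_I=\widehat\ell_I(Z_I\mid\theta^*)$; both are positive. Under $\PP$, the seeds for \eqref{eq:lhat} are independent of $Z_I$, so they may be drawn before or after it. The two experiments then differ only in the conditional laws of the summaries. Define
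\[
X=\frac{d\PP}{d\PP^\circ}=\prod_I\frac{\ell_I}{\widehat\ell_I},\qquad \Gamma=\sum_I\log\frac1{\ell_I}.
\]

\emph{A bound on $\Gamma$.} Encode a summary as $0$ if it equals its default, and as its value in $\Theta_0$ otherwise. Just before $Z_I$ is drawn, each symbol corresponds to at most one value $z$, which has conditional probability $\ell_I(z\mid\theta^*)$. Conditioning block by block therefore gives $\E[e^\Gamma\one(\text{code}=\xi)]\le1$ for every fixed sequence $\xi$.

The number of sequences with at most $\log_2N$ nonzero symbols is at most $(1+2TN)^{\log_2N}\le e^{\Lambda^2/4}$. By Markov's inequality and Lemma~\ref{lem:acc},
\[
\PP(\Gamma>\Lambda^2)\le K^{-3}/10+e^{-3\Lambda^2/4}\le K^{-3}/10+e^{-\Lambda}.
\]

\emph{A bound on $X$.} Let $\lambda=2\Lambda/\eta$, so that $\lambda\ge1$ and $m\ge400\lambda$. Condition on $\theta^*$ and on the record up to and including $Z_I$, with the seeds for \eqref{eq:lhat} drawn afterwards. By \eqref{eq:stable}, Lemma~\ref{lem:hyp} applies to $G_I(Z_I\mid\cdot)$. So the conditional mean of $(\ell_I/\widehat\ell_I)^\lambda\,\ell_I^{400\lambda^2/m}$ is at most one. Multiplying over blocks gives
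\[
\E\big[X^\lambda e^{-400\lambda^2\Gamma/m}\big]\le1.
\]
By Markov's inequality, $\log X\le\Lambda/\lambda+400\lambda\Gamma/m$ except with probability $e^{-\Lambda}$. When $\Gamma\le\Lambda^2$, the right side is at most $\eta$, by \eqref{eq:par}. Thus
\[
\PP(X>e^\eta)\le K^{-3}/10+2e^{-\Lambda}\le K^{-3}.
\]
It follows that $\E H\le\E^\circ[XH\one(X\le e^\eta)]+K^{-3}$, which gives \eqref{eq:transfer}. For the coverage statement, take $H=\one(\theta^*\notin\mathcal C_t)$.
\end{proof}

\section{Proofs of the regret bounds}

\subsection{Proof of Theorem~\ref{th:regret}}\label{app:regret}

\begin{proof}
(i) Work first under $\PP^\circ$. Since $\widehat\ell_I$ is unbiased for $\ell_I$, the hypothesis of Lemma~\ref{lem:acc} holds. Define
\[
\mathcal C_t=\big\{\theta:\sqrt{|I|}\,d(\widehat P_{I,Z_I},P_\theta^I)\le38\varrho\text{ for all blocks $I$ that end before }t\big\}.
\]
This set is determined by the record before round $t$. Given that record, $\theta_t$ and $\theta^*$ have the same law, by Theorem~\ref{th:cal}. Consequently
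\[
\E^\circ V^{\theta^*}_{\mu(\theta^*)}=\E^\circ V^{\theta_t}_{\mu(\theta_t)},\qquad
\PP^\circ(\theta_t\notin\mathcal C_t)=\PP^\circ(\theta^*\notin\mathcal C_t)\le K^{-3}/10.
\]
With probability at least $1-K^{-2}$, both $\theta_t$ and $\theta^*$ lie in $\mathcal C_t$ for all $t$. The binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into at most $L$ blocks. Summing over these blocks, convexity and the triangle inequality give, on this event,
\[
(t-1)\,d^2(P_{\theta_t}^{<t},P_{\theta^*}^{<t})\le\sum_I|I|\,d^2(P_{\theta_t}^I,P_{\theta^*}^I)\le L(76\varrho)^2.
\]
By \ref{A2},
\[
\E^\circ\Reg(K)=L\,\E^\circ\sum_{t=1}^T\Big(V^{\theta_t}_{\mu(\theta_t)}-V^{\theta^*}_{\mu(\theta_t)}\Big)\le77\varrho L\sqrt{\kappa K}+K^{-1}.
\]
Now apply \eqref{eq:transfer} to $H=\Reg(K)/K$.

(ii) Consider the joint law of $\theta^*$, the record, the original episodes and the reported episodes. Compare it with the law in which the adversary follows the same strategy, but the summaries are drawn using the original episodes. The density of the first law with respect to the second is
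\[
\prod_I\frac{G_I(Z_I\mid Y_I^{\rm reported})}{G_I(Z_I\mid Y_I)}\le e^{4wc},
\]
by \eqref{eq:stable} and because each episode enters at most one block. Under the second law, $\theta^*$ and the record have law $\PP$. The regret is a nonnegative function of these, so its mean grows by a factor of at most $e^{4wc}$.

(iii) Given the past, couple each real episode with an episode of $\M_{\theta^*}$ so that they differ with probability at most $\varepsilon$. The number $J$ of disagreements satisfies $\E e^J\le e^{(e-1)\varepsilon K}$. With $c=2\varepsilon K+\log K$, we get $\PP(J>c)\le1/K$. Outside this event the run agrees with one in which the adversary of (ii) stops after $\lfloor c\rfloor$ replacements. Here $w=1/(8c)$, so the expected regret measured in $\M_{\theta^*}$ is at most $CL\sqrt{\kappa K\Lambda c}+1$. The value of each policy differs by at most $\varepsilon$ between the two environments. This adds at most $2\varepsilon K\le2\sqrt{Kc}$.
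\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}
Let $\epsilon=\frac19\min\{1,\sqrt{N/(M+K)}\}$. A class is indexed by an injection $\sigma:\{1,\dots,N\}\to\{1,\dots,N+1\}$. There are $N$ actions. In model $\theta$, action $a$ yields a Bernoulli reward with mean $\frac12+\epsilon\one(a=\theta)$. Independently, the next state consists of $N+1$ independent bits. Bit $\sigma(\theta)$ has mean $\frac12+\epsilon$ and the others are fair. The planner returns action $\theta$, and the discriminators are the bits.

Two distinct models are at distance at least $\sqrt{1/2+\epsilon}-\sqrt{1/2}\ge\epsilon/2$ under any mixture of policies. If $t$ is the last round with $\theta_t\ne\theta$, then the left side of \ref{A2} is at most $\epsilon t$. For $\kappa=4$, the right side is at least $[4T\{1+(t-1)\epsilon^2/4\}]^{1/2}\ge\epsilon t$. So \ref{A2} holds.

Fix an injection $\sigma_0$, and let $j$ be the label it does not use. In a reference experiment, the simulators belong to class $\sigma_0$, all real rewards are fair, and the real states have only bit $j$ biased, with mean $\frac12+\epsilon$. In experiment $\theta$, the class is obtained from $\sigma_0$ by changing the label of $\theta$ to $j$, and $\theta$ is the true model.

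These two experiments differ only in simulations of model $\theta$ and in real plays of action $\theta$. Each such observation contributes at most $10\epsilon^2$ to the relative entropy. Let $M_\theta$ and $K_\theta$ count them. By the chain rule,
\[
\mathrm{KL}(\text{reference}\,\|\,\text{experiment }\theta)\le10\epsilon^2\,\E_{\rm ref}(M_\theta+K_\theta).
\]
By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $\theta$, is at most $\{5\epsilon^2(M+K)/N\}^{1/2}\le1/4$. The expected fraction of optimal plays, averaged over $\theta$, is therefore at most $1/N+1/4\le1/2$.

If $\sigma_0$ and $\theta$ are independent and uniform, then so are the modified injection and $\theta$. The Bayesian regret averaged over classes is thus at least $\epsilon K/2$, and some class attains this bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
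\emph{The discriminators.} Fix $\theta$, $\theta'$ and $h$. Given an episode $y$, use its seed $\omega$ to run two rollouts of $\mu(\theta')$ in $\M_{\theta'}$. The first starts from $(s_h,a_h)$ and has return $R$. The second starts from $s_{h+1}$ and has return $R'$. Put $\zeta(y)=R-r_h-R'\in[-2,1]$.

Let $x=\vartheta$ in the Bellman rank case, and $x=(s_h,a_h)$ in the coverability case. For an episode of $\M_\theta$, the conditional mean $g(x)$ of $\zeta$ is $W_h^\theta(x,\theta')$ or $b_h^{\theta,\theta'}(x)$, respectively. For an episode of $\M_{\theta'}$, the conditional mean is zero.

With an independent part of $\omega$, simulate $T$ copies of $\zeta$ given $x$ in $\M_\theta$. Round their average to the nearest multiple of $1/T$, and call the result $\widehat g$. Given $x$, it is independent of $\zeta$, and
\[
|\widehat g|\le2,\qquad|\E[\widehat g\mid x]-g|\le1/T,\qquad\E[(\widehat g-g)^2\mid x]\le7/T.
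\]
For $i=1,\dots,2T$, let $A_i^\pm=\{\pm\widehat g\ge i/T\}$. For each such set $A$, include $\one_A$ and $\one_A(\zeta+2)/3$ in $\mathcal F$. This gives $8T$ functions for each triple $(\theta,\theta',h)$. When exact values are available, they can replace $R$, $R'$ and the simulated average without affecting the argument.

\emph{The discriminators detect Bellman errors.} Let $P=P_\theta^I$, $P'=P_{\theta'}^I$ and $\delta=d(P,P')$, for any nonempty set $I$ of rounds. Each of the two functions $f$ attached to $A$ satisfies $f\le\one_A$, so $|Pf-P'f|\le2\delta\sqrt{P(A)}+\delta^2$. Since $P'(\one_A\zeta)=0$, it follows that
\[
|P(\one_A\zeta)|\le10\delta\sqrt{P(A)}+5\delta^2.
\]
Now $\widehat g=T^{-1}\sum_i(\one_{A_i^+}-\one_{A_i^-})$, and $T^{-2}\sum_{i,\pm}iP(A_i^\pm)\le P\widehat g^2\le2Pg^2+14/T$. Summing the last display and applying Cauchy--Schwarz with weights $i$, we obtain
\[
Pg^2-\frac2T\le P(\widehat g\zeta)\le20\delta^2+10\delta\big\{2(1+\log2T)(2Pg^2+14/T)\big\}^{1/2}.
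\]
Hence $Pg^2\le C(\delta^2\log T+1/T)$.

Fix $\theta,\theta_1,\dots,\theta_T$, and let $g_t$ be the function $g$ for $\theta'=\theta_t$. Let $B\ge1$ be the expression in braces in \ref{A2}. We have shown that
\begin{equation}\label{eq:insample}
\sum_{s<t}P_\theta^{\theta_s}g_t^2\le CB\log T\quad\text{for all }t.
\end{equation}
Telescoping over steps gives
$V^{\theta_t}_{\mu(\theta_t)}-V^\theta_{\mu(\theta_t)}=\sum_hW_h^\theta(\theta_t,\theta_t)$,
and $W_h^\theta(\theta_t,\theta_t)=P_\theta^{\theta_t}g_t$. It remains to prove, for each $h$, that
\begin{equation}\label{eq:goal}
\sum_{t=1}^TP_\theta^{\theta_t}g_t\le C\sqrt{DTB}\,\log(DT).
\end{equation}
The two arguments below are standard \citep{jin,xie}, and we include them for completeness.

\emph{Bellman rank.} The matrix $W_{st}=W_h^\theta(\theta_s,\theta_t)$ has rank $k\le D$, and we may assume $k\ge1$. Choose $k$ rows that span the largest volume. By Cramer's rule, $W_{st}=\langle x_s,u_t\rangle$ with $x_s\in[-1,1]^k$ and $u_t\in[-2,2]^k$. Put $\Sigma_t=k^{-1}\mathrm{Id}+\sum_{s\le t}x_sx_s^\top$. By \eqref{eq:insample}, $u_t^\top\Sigma_tu_t\le8+CB\log T$. Also,
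\[
\sum_tx_t^\top\Sigma_t^{-1}x_t=\sum_t\Big(1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\Big)\le\log\frac{\det\Sigma_T}{\det\Sigma_0}\le k\log(1+kT).
\]
Cauchy--Schwarz gives \eqref{eq:goal}.

\emph{Coverability.} Let $p_t\le D$ be the $\nu$-density of $x$ under $P_\theta^{\theta_t}$, and let $q_t=\sum_{s<t}p_s$. Pointwise, $\sum_tp_t\one(q_t<D)\le2D$. So the part of $\sum_t\int p_tg_t\,d\nu$ where $q_t<D$ is at most $2\min\{2D,T\}\le3\sqrt{DT}$. Where $q_t\ge D$, we have $p_t^2/q_t\le2D\log(q_{t+1}/q_t)$, and these terms sum to at most $2D\log T$. By Cauchy--Schwarz, the remaining part is at most
\[
(2D\log T)^{1/2}\Big(\sum_t\int q_tg_t^2\,d\nu\Big)^{1/2}.
\]
Together with \eqref{eq:insample}, this gives \eqref{eq:goal}.

Summing \eqref{eq:goal} over $h$ proves \ref{A2} with $\kappa=C\tau^2D\log^2(DT)$. The regret bound follows from Theorem~\ref{th:regret}(i).
\end{proof}

\section{Implementation details}\label{app:impl}

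The sum in \eqref{eq:lhat} can be replaced with an average $\widetilde\ell_I$ over $J=\lceil e^{5\Lambda}/\eta^2\rceil$ independent uniform index vectors. This needs no further simulation. We show that Theorem~\ref{th:cal} then holds with $e^{2\eta}$ and $2K^{-3}$ in place of $e^\eta$ and $K^{-3}$. The regret bounds change only in their constants.

Add the index vectors to the record. The function $\widetilde\ell_I(\cdot\mid\theta)$ is again a probability distribution that is unbiased for $\ell_I(\cdot\mid\theta)$, so we may use it to define $\PP^\circ$. The density $d\PP/d\PP^\circ$ becomes $X\prod_I\widehat\ell_I/\widetilde\ell_I$, and the bound on $X$ in Appendix~\ref{app:cal} is unchanged.

For each block, $\PP(\ell_I<e^{-\Lambda})\le Ne^{-\Lambda}$. Lemma~\ref{lem:hyp} with $\lambda=1$ bounds the conditional mean of $1/\widehat\ell_I$ by $\ell_I^{-2}$. Hence $\widehat\ell_I\ge e^{-3\Lambda}$ except with probability $(N+1)e^{-\Lambda}$. The conditional variance of $\widetilde\ell_I$ is at most $\widehat\ell_I/J$. By Chebyshev's inequality, $\widetilde\ell_I\ge(1-\eta/(4T))\widehat\ell_I$ except with a further probability $16T^2e^{-2\Lambda}$. A union bound over fewer than $2T$ blocks shows that $\prod_I\widehat\ell_I/\widetilde\ell_I\le e^\eta$ except with probability $K^{-3}$, as required.

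For a finite class, the algorithm therefore makes $T$ calls to the planner to choose its policies. Its numbers of simulated episodes, evaluations of $d$ and $\phi$, and arithmetic operations are polynomial in $N$, $K$, $v$ and $1/\eta$.

\end{document}
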